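# NON-MONOTONE TRUST-REGION METHODS FOR BOUND-CONSTRAINED SEMISMOOTH EQUATIONS: EXACT CONDITIONS ON THE WEIGHTS AND CONVERGENCE WITHOUT A MINIMUM RADIUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ulbrich's trust-region method for bound-constrained semismooth equations with a continuously differentiable merit function compares each trial value with a weighted mean of earlier values. His analysis needs a finite memory and a positive lower bound on all weights. We let the weights be chosen freely from an arbitrary fixed set of probability vectors, with unbounded memory, and determine for which sets the conclusions of his three global convergence theorems hold. All accumulation points are KKT-points, for every problem and every run, if and only if the weight of the current value is bounded away from zero and the worst-case tails of the weights are summable. The same criterion decides whether the criticality measure always has lower limit zero, except that the first condition disappears when no minimum radius is used. We also show that the minimum radius is not needed for q-superlinear or quadratic convergence to a BD-regular solution. This result uses a radially shortened projected Newton step, bounded matrices that satisfy a Dennis–Moré-type condition, and a criticality measure that vanishes faster than the residual.

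**Key words.** semismooth equation, non-monotone trust-region method, global convergence, renewal sequence, superlinear convergence, mixed complementarity problem

**AMS subject classifications.** 90C30, 90C33, 65H10, 65K05

## 1. Introduction.

This paper is concerned with trust-region methods for the system

$$H(x)=0,\quad x\in X, \tag{1.1}$$

where $X=[l,u]\subset\mathbb R^n$ is a possibly unbounded box and $H:U\to\mathbb R^n$ is locally Lipschitz continuous on an open set $U\supset X$. The methods work on the reformulation

$$\text{minimize } h(x)\stackrel{\rm def}{=}\tfrac12\|H(x)\|^2\quad\text{subject to}\quad x\in X. \tag{1.2}$$

We adopt the weaker of the two sets of assumptions in Ulbrich [17]:

- (A1) $H$ is semismooth.
- (A2') $h$ is continuously differentiable on $U$.

The method of [17] accepts a step if it improves sufficiently on the current value of $h$ or on a weighted mean of the last $m$ values. Each weight must be at least a fixed positive number. For a criticality measure $\chi$, Theorems 4.7–4.9 of [17] give the following properties of an infinite run:

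- (P1) Every accumulation point of $(x_k)$ is a KKT-point of (1.2).
- (P2) $\liminf_{k\to\infty}\chi(x_k)=0$.
- (P3) If $\chi$ is uniformly continuous on $\{x_k\,;\ k\ge0\}$, then $\chi(x_k)\to0$.

There, (P3) is stated for bounded $\chi$. Property (P1) and the local result [17, Thm. 5.1] require that the radius be reset to at least $\Delta_{\min}>0$ after each accepted step. Ulbrich remarks that the full theory appears to be out of reach when the mean is replaced by the maximum of the last $m$ values, but leaves this undecided.

We allow the weights to be picked in each iteration from an arbitrary nonempty set $\Lambda$ of probability vectors $\lambda=(\lambda_0,\lambda_1,\dots)$. Here $\lambda_r$ multiplies the value that is $r$ accepted steps old. Put

$$\tau_d\stackrel{\rm def}{=}\sup_{\lambda\in\Lambda}\sum_{r\ge d}\lambda_r,\qquad d\ge1,$$

and consider the conditions

- (W1) $\sum_{d\ge1}\tau_d<\infty$,
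- (W2) $\tau_1<1$, that is, $\inf_{\lambda\in\Lambda}\lambda_0>0$.

Our main result, Theorem 4.9, says that each property holds for all problems and all runs *exactly* under the conditions in the following table.

| | $\Delta_{\min}>0$ | $\Delta_{\min}=0$ |
|---|---|---|
| (P1) | (W1) and (W2) | (W1) and (W2) |
| (P2) | (W1) and (W2) | (W1) |
| (P3) | (W1) and (W2) | (W1) and (W2) |

Thus only the newest weight needs a lower bound, and the memory may be infinite. For a single weight vector, (W1) and (W2) read $\sum_r r\lambda_r<\infty$ and $\lambda_0>0$. For the maximum rule with $m\ge2$, (P1) and (P3) fail, and (P2) survives precisely when $\Delta_{\min}=0$. Theorem 5.1 then removes $\Delta_{\min}>0$ from the local theory at BD-regular solutions, for a modified trial step and a suitable $\chi$.

The maximum rule goes back to Grippo, Lampariello, and Lucidi [6]. Trust-region versions were analyzed by Deng, Xiao, and Zhou [3], who bound the step by a multiple of the gradient norm, and by Toint [16], who accumulates predicted reductions. Recursive averages were introduced by Zhang and Hager [19] and carried over to trust regions in [8]. Mixtures of the maximum and the current value, and other convex combinations, appear in [1, 2]. Line searches with general relaxation terms are treated in [5, 14]. These works give sufficient conditions. We are not aware of an earlier characterization of the admissible sets of weights. A different failure, caused by a zero acceptance threshold in a monotone method, was found by Yuan [18].

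Concerning local convergence, it is classical that smooth problems need no radius reset [10]. For semismooth equations one can instead test the full Newton step regardless of the radius, as Kanzow and Klug do [7]. Our steps stay within the trust region.

Section 2 lists the facts from nonsmooth analysis that we use, and section 3 states the algorithm. Sufficiency and necessity of the conditions in the table are proved in sections 4.1 and 4.2. Local convergence is the subject of section 5, and section 6 specializes the results to complementarity problems.

**Notations.** $\|\cdot\|$ is the Euclidean norm and $P_X$ the projection onto $X$. We write $\partial_BH$ for the B-subdifferential and $H'(x,\cdot)$ for the directional derivative. Results of [17] are numbered as in the report version.

## 2. Tools from Nonsmooth Analysis.

The set $\partial_BH(x)$ consists of all limits of Jacobians $H'(y)$ as $y\to x$ through points of differentiability. At such points $\nabla h(y)=H'(y)^TH(y)$. Hence (A2') gives

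$$\nabla h(x)=V^TH(x)\qquad\text{for all }V\in\partial_BH(x). \tag{2.1}$$

A point $\bar x$ is BD-regular if every element of $\partial_BH(\bar x)$ is nonsingular.

PROPOSITION 2.1 ([11, 12]; see also [17, Props. 2.4, 2.7, 2.12]). *Let $H$ be semismooth at a zero $\bar x$. Then, as $d\to0$,*

$$H(\bar x+d)=H'(\bar x,d)+o(\|d\|),\qquad \sup_{V\in\partial_BH(\bar x+d)}\|H(\bar x+d)-Vd\|=o(\|d\|).$$

*If $H$ is $p$-order semismooth at $\bar x$, $0<p\le1$, both remainders are $O(\|d\|^{1+p})$. If $\bar x$ is BD-regular, there are $C,\zeta>0$ such that $\|V^{-1}\|\le C$ and $\|H(x)\|\ge\zeta\|x-\bar x\|$ for all $x$ near $\bar x$ and all $V\in\partial_BH(x)$.*

Continuously differentiable functions $H$ satisfy (A1) and (A2').

## 3. The Algorithm.

A *criticality measure* is a continuous function $\chi:X\to\mathbb R_+$ whose zeros are exactly the KKT-points of (1.2). Fix constants

$$0<\eta_1<\eta_2<1,\quad 0\le\gamma_0<\gamma_1<1<\gamma_2,\quad \beta_1\ge1,\quad\beta_2>0,\quad\Delta_{\min}\ge0 .$$

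As in [17], we assume throughout that $\gamma_0>0$ or $\Delta_{\min}=0$. With $g_k=\nabla h(x_k)$ and a nonsingular matrix $M_k$, let

$$\mathrm{pred}_k(s)=-g_k^Ts-\tfrac12\|M_ks\|^2,\qquad \mathrm{ared}_k(s)=h(x_k)-h(x_k+s).$$

We omit the argument when it is the trial step $s_k$. Trial steps must satisfy

$$x_k+s_k\in X,\qquad\|s_k\|_\infty\le\beta_1\Delta_k, \tag{3.1}$$

$$\mathrm{pred}_k\ge\beta_2\,\chi(x_k)\min\{1,\Delta_k,\chi(x_k)\}. \tag{3.2}$$

For bounded $(M_k)$, a Cauchy step with these properties is described in [17, §6].

Let $z_i$ be the iterate reached after $i$ accepted steps. Put $v_i=h(z_i)$, with $v_i=v_0$ for $i<0$, and define the reference value

$$R_i(\lambda)\stackrel{\rm def}{=}\max\Big\{v_i,\ \sum_{r\ge0}\lambda_rv_{i-r}\Big\}. \tag{3.3}$$

ALGORITHM 3.1 (TRUST-REGION ALGORITHM WITH GENERAL WEIGHTS).

1. Choose $x_0=z_0\in X$ and $\Delta_0>\Delta_{\min}$. Set $k:=0$, $i:=0$.
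2. If $\chi(x_k)=0$, STOP.
3. Choose $M_k$ and a step $s_k$ with (3.1) and (3.2).
4. Choose $\lambda\in\Lambda$ and set $\rho_k:=\big(R_i(\lambda)-h(x_k+s_k)\big)/\mathrm{pred}_k$.
5. Choose
$$\Delta_{k+1}\in\begin{cases}(\gamma_0\Delta_k,\gamma_1\Delta_k]&\text{if }\rho_k\le\eta_1,\\ [\gamma_1\Delta_k,\max\{\Delta_{\min},\Delta_k\}]\cap[\Delta_{\min},\infty)&\text{if }\eta_1<\rho_k<\eta_2,\\ (\Delta_k,\max\{\Delta_{\min},\gamma_2\Delta_k\}]\cap[\Delta_{\min},\infty)&\text{if }\rho_k\ge\eta_2.\end{cases}$$
6. If $\rho_k\le\eta_1$, set $x_{k+1}:=x_k$. Otherwise set $x_{k+1}:=z_{i+1}:=x_k+s_k$, $j_i:=k$, and increase $i$ by 1. In both cases increase $k$ by 1 and go to Step 2.

A *run* is an execution that does not stop. The set of accepted indices $j_i$ is denoted by $\mathcal S$.

Next, consider the steps

$$s_k^{\rm N}=-M_k^{-1}H(x_k),\qquad s_k^{\rm PN}=P_X(x_k+s_k^{\rm N})-x_k,\qquad s_k^{\rm R}=t_ks_k^{\rm PN},$$

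where $t_k$ is the largest $t\in(0,1]$ with $t\|s_k^{\rm PN}\|_\infty\le\Delta_k$. The step $s_k^{\rm R}$ satisfies (3.1).

ALGORITHM 3.2 (RADIAL PROJECTED-NEWTON VERSION). In Algorithm 3.1, take $s_k=s_k^{\rm R}$ whenever this step satisfies (3.2).

Algorithm 3.6 of [17] clips $s_k^{\rm PN}$ componentwise instead. The two steps agree if $n=1$ or $t_k=1$.

REMARK 3.3.

(a) The rule of [17], with the current value included in the window as in the proof of [17, Lem. 4.3], has $\tau_1<1$ and $\tau_d=0$ for $d\ge m$.

(b) A recursive mean $C_{i+1}=\theta_iC_i+(1-\theta_i)v_{i+1}$, $C_0=v_0$, with $0\le\theta_i\le\theta<1$ has $\tau_d\le\theta^d$.

(c) Weights proportional to $(r+1)^{-\alpha}$ satisfy (W1) and (W2) if and only if $\alpha>2$.

(d) The maximum rule picks from the unit vectors of ages $0,\dots,m-1$. For $m\ge2$ it satisfies (W1) but not (W2).

(e) Let $\Lambda$ consist of the vectors with $\lambda_0=1-1/d$ and $\lambda_d=1/d$, $d\ge2$. Each has mean age 1, yet (W1) fails. A uniform bound on the mean age is therefore not enough. □

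## 4. Global Convergence.

A non-monotone rule allows later steps to give back a decrease of $h$. The following sequence measures how much of a unit decrease, maintained for $L\ge1$ steps, cannot be given back. Set $w_d=0$ for $d<0$, $w_d=1$ for $0\le d<L$, and

$$w_{d+1}=\min\Big\{w_d,\ \inf_{\lambda\in\Lambda}\sum_{r\ge0}\lambda_rw_{d-r}\Big\},\qquad d\ge L-1. \tag{4.1}$$

The sequence $(w_d)_{d\ge0}$ is nonnegative and nonincreasing. We denote its limit by $\pi_L$.

### 4.1. Sufficiency.

For $L=1$, a single weight vector, and without the minimum, (4.1) is the renewal equation. The sums $Q_d$ in the next proof are borrowed from the classical proof of the renewal theorem [4]. The dyadic argument that follows deals with the free choice of weights.

LEMMA 4.1. *$\pi_L>0$ if and only if $\tau_L<1$ and* (W1) *holds.*

*Proof.* By monotonicity, $w_{d+1}\ge(1-\tau_{d+1})w_d$ for $d\ge L-1$. Hence $\pi_L\ge\prod_{d\ge L}(1-\tau_d)$, which is positive under the stated conditions.

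Conversely, let $\pi=\pi_L>0$. Then $1-\tau_L=w_L>0$. Fix $\lambda\in\Lambda$ and put

$$T_r=\sum_{\nu\ge r}\lambda_\nu,\qquad Q_d=\sum_{r=0}^dT_rw_{d-r}.$$

For $d\ge L-1$, (4.1) gives $Q_{d+1}-Q_d=w_{d+1}-\sum_r\lambda_rw_{d-r}\le0$. Since $Q_{L-1}\le L$, it follows that $\sum_rT_r\le L/\pi$.

Let $D\ge L$ be even and let $1\le E\le D/2$ be an integer. The inequality $Q_{2D}\le Q_D$ yields

$$\pi DT_{2D}\le\sum_{r=D+1}^{2D}T_rw_{2D-r}\le\sum_{r=0}^DT_r(w_{D-r}-w_{2D-r})\le\frac L\pi(w_E-w_{2D})+E\,\tau_{D/2}.$$

In the last step the sum was split into the ranges $r\le D-E$ and $r>D-E$. The final bound does not depend on $\lambda$, so $T_{2D}$ may be replaced by $\tau_{2D}$.

Choose an integer $q$ with $2^{3-q}\le\pi$. Take $D=2^j$ and $E=2^{j-q}$, and write $b_j=2^j\tau_{2^j}$. For all large $j$ we obtain

$$b_{j+1}\le\frac{2L}{\pi^2}\big(w_{2^{j-q}}-w_{2^{j+1}}\big)+\frac12b_{j-1}.$$

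The differences in parentheses sum to at most $q+1$. Summing over $j$ therefore bounds the partial sums of $\sum b_j$. Since $(\tau_d)$ is nonincreasing, (W1) follows by Cauchy condensation. □

LEMMA 4.2. *Let $v_i\ge0$ satisfy $v_{i+1}=R_i(\lambda^i)-a_i$ with $\lambda^i\in\Lambda$ and $a_i\ge0$ for all $i\ge0$. Then, for every $L\ge1$,*

$$\pi_L\sum_{j\ge0}\min\{a_j,\dots,a_{j+L-1}\}\le Lv_0 .$$

*Proof.* Put $p_j=\frac1L\min\{a_j,\dots,a_{j+L-1}\}$. We show by induction that

$$v_i\le v_0-\sum_{j\ge0}p_jw_{i-1-j}. \tag{4.2}$$

This is trivial for $i\le0$. Let $\iota_d=1$ for $-1\le d\le L-2$ and $\iota_d=0$ otherwise. Then $\sum_jp_j\iota_{i-1-j}\le a_i$. The definition of $w$ gives, for all $d\in\mathbb Z$,

$$\min\Big\{w_d,\sum_r\lambda^i_rw_{d-r}\Big\}+\iota_d\ge w_{d+1}.$$

If (4.2) holds up to $i$, we insert it into both entries of (3.3) and get

$$v_{i+1}\le v_0-\sum_jp_j\Big(\min\Big\{w_{i-1-j},\sum_r\lambda_r^iw_{i-1-j-r}\Big\}+\iota_{i-1-j}\Big)\le v_0-\sum_jp_jw_{i-j}.$$

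This proves (4.2). The assertion follows from $v_i\ge0$ and $w_d\ge\pi_L$ for $d\ge0$. □

The next two lemmas are standard; compare [17, Lems. 4.4, 4.5, Thm. 4.8].

LEMMA 4.3. *Let $x\in X$ and $\chi(x)>0$. There are $\delta,\hat\Delta,c>0$ such that $\|x_k-x\|_\infty\le\delta$ implies $\mathrm{pred}_k\ge c\min\{\Delta_k,\hat\Delta\}$ and, if $\Delta_k\le\hat\Delta$, also $\rho_k\ge\eta_2$.*

*Proof.* Choose $\delta$ and $\varepsilon\in(0,1]$ such that $\chi\ge\varepsilon$ on the part of $X$ within distance $\delta$ of $x$. By (3.2), the first claim holds with $c=\beta_2\varepsilon$ and any $\hat\Delta\le\varepsilon$. Moreover,

$$\mathrm{ared}_k-\mathrm{pred}_k\ge-|h(x_k+s_k)-h(x_k)-g_k^Ts_k|.$$

The gradient $\nabla h$ is uniformly continuous on bounded subsets of $X$. By (3.1), the right-hand side is thus at least $-(1-\eta_2)c\Delta_k$ if $\Delta_k\le\hat\Delta$ and $\hat\Delta$ is small. Finally, $\rho_k\ge\mathrm{ared}_k/\mathrm{pred}_k$ by (3.3). □

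LEMMA 4.4. *In every run, $\mathcal S$ is infinite. If $x_k\to\bar x$ and $\Delta_{j_i}\to0$, then $\chi(\bar x)=0$.*

*Proof.* If $\mathcal S$ were finite, $x_k$ would eventually be a fixed non-KKT-point while $\Delta_k\to0$. This contradicts Lemma 4.3.

Now let $x_k\to\bar x$, $\Delta_{j_i}\to0$, and $\chi(\bar x)>0$. Lemma 4.3 applies at $\bar x$ for all large $k$. If $\gamma_0>0$, it gives $\Delta_{k+1}\ge\min\{\Delta_k,\gamma_0\hat\Delta\}$ for these $k$, a contradiction. If $\Delta_{\min}=0$, take a large $k\in\mathcal S$ from which on all accepted radii are at most $\hat\Delta/\gamma_2$. Then $\Delta_k<\Delta_{k+1}\le\hat\Delta$, so $k+1\in\mathcal S$. By induction the radii increase from $k$ on, which is again a contradiction. □

THEOREM 4.5. *Let* (A2') *and* (W1) *hold, and consider any run of Algorithm* 3.1.

(a) *If* (W2) *holds or $\Delta_{\min}=0$, then* (P2) *holds.*

(b) *If* (W2) *holds, then* (P1) *and* (P3) *hold, for every $\Delta_{\min}\ge0$.*

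*Proof.* Let $a_i$ be the numerator of $\rho_{j_i}$. Then $a_i>\eta_1\mathrm{pred}_{j_i}$, and Lemma 4.2 applies.

(a) Suppose that $\chi(x_k)\ge\varepsilon$ for all $k$ and some $\varepsilon\in(0,1]$. With $D_i=\min\{\Delta_{j_i},\varepsilon\}$ we have $a_i\ge\eta_1\beta_2\varepsilon D_i$. Under (W2), Lemmas 4.1 and 4.2 with $L=1$ give $\sum D_i<\infty$.

If $\Delta_{\min}=0$, use (W1) to choose $L$ with $\tau_L<1$. In this case $D_{i+1}\le\gamma_2D_i$, so that

$$\min\{D_j,\dots,D_{j+L-1}\}\ge\gamma_2^{1-L}D_{j+L-1}.$$

The same lemmas give $\sum D_i<\infty$.

In both cases $\sum\Delta_{j_i}<\infty$. By (3.1), $(x_k)$ converges to a point with $\chi\ge\varepsilon$, contrary to Lemma 4.4.

(b) Lemmas 4.1 and 4.2 give

$$\sum_{k\in\mathcal S}\mathrm{pred}_k\le\frac{h(x_0)}{\eta_1\pi_1}<\infty. \tag{4.3}$$

From here we can argue as for monotone methods [9]. Let $\bar x$ be an accumulation point with $\chi(\bar x)>0$, and let $B$ be the $\delta$-ball of Lemma 4.3. By (4.3), the radii and hence the lengths of the accepted steps that start in $B$ are summable. Pick $k$ such that $\|x_k-\bar x\|_\infty<\delta/2$ and the remaining sum of these lengths is below $\delta/2$. Then the iterates never leave $B$ again, they converge to $\bar x$, and $\Delta_{j_i}\to0$. This contradicts Lemma 4.4 and proves (P1).

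For (P3), fix $\varepsilon>0$. By (3.1), (3.2), and (4.3), the accepted steps with $\chi(x_k)>\varepsilon$ have finite total length. Suppose that $\chi(x_k)\ge2\varepsilon$ for infinitely many $k$. For each of them, (a) provides a first index $k'>k$ with $\chi(x_{k'})\le\varepsilon$. Then $\|x_{k'}-x_k\|\to0$, which contradicts uniform continuity. □

### 4.2. Necessity.

We first construct sequences of function values, and then functions that produce them. Call $(v_i)\subset(1,3)$ *admissible* if there are $\lambda^i\in\Lambda$ such that all *gaps*

$$a_i=R_i(\lambda^i)-v_{i+1}$$

are positive. An admissible sequence satisfies $v_i\le v_0$. A strict decrease $v_{i+1}<v_i$ gives a positive gap for any weights. The next lemma shows that if $\pi_L=0$, a decrease of order one can be undone almost completely.

LEMMA 4.6. *Let $\pi_L=0$ and $e>0$. There are integers $N\ge L$, $W\ge1$ with $w_N<e$, and vectors $\lambda^{(L-1)},\dots,\lambda^{(N-1)}\in\Lambda$, with the following property.*

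*Let $c\in[0,3]$ and values $v_\nu\in[0,3]$, $\nu\le i+L-1$, be given. For $d=L-1,\dots,N-1$, choose any*

$$v_{i+d+1}\in\big(R_{i+d}(\lambda^{(d)})-e/N,\ R_{i+d}(\lambda^{(d)})\big).$$

*If $v_{i+d}\ge c-w_d-e$ for $-W\le d<L$, then $v_{i+d}\ge c-w_d-4e$ for $-W\le d\le N$. If $v_{i+d}\le c-w_d+e$ for $-W\le d<L$, then $v_{i+d}\le c-w_d+4e$ for $-W\le d\le N$.*

*Proof.* Choose $N\ge L$ with $w_N<e$ and put $\kappa=e/N$. By (4.1) there are $\lambda^{(d)}\in\Lambda$ with

$$w_{d+1}\le\min\Big\{w_d,\sum_r\lambda_r^{(d)}w_{d-r}\Big\}\le w_{d+1}+\kappa .$$

Choose $W$ such that $3\sum_{r>W}\lambda_r^{(d)}\le\kappa$ for these finitely many vectors. Replacing all values before index $i-W$ by $c$ then changes $R_{i+d}(\lambda^{(d)})$ by at most $\kappa$.

If the lower bounds hold up to $d$ with error $E$, it follows that $R_{i+d}(\lambda^{(d)})\ge c-w_{d+1}-E-2\kappa$. So they hold up to $d+1$ with error $E+3\kappa$. Likewise, upper bounds with error $E$ give $R_{i+d}(\lambda^{(d)})\le c-w_{d+1}+E+\kappa$. There are at most $N$ steps, so the errors stay at most $4e$. □

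We call the values appended in Lemma 4.6 a *recovery*. It will be used with $c\in(2,3)$ and $e=(c-2)/5$. The lower bounds then show that all values of the recovery exceed 1 and that the last one exceeds 2.

All examples below use

$$n=1,\qquad X=\mathbb R,\qquad M_k=H'(x_k),\qquad\chi=|h'|/(2\beta_2). \tag{4.4}$$

Suppose that $H(x_k)=y>0$, $|H'(x_k)|=\sigma>0$, and $\sigma\Delta_k<y$. Then $s_k^{\rm R}=-\operatorname{sign}(H'(x_k))\Delta_k$ and

$$\mathrm{pred}_k(s_k^{\rm R})=\sigma y\Delta_k-\tfrac12\sigma^2\Delta_k^2\in\big[\tfrac12\sigma y\Delta_k,\ \sigma y\Delta_k\big]. \tag{4.5}$$

Hence (3.2) holds, and Algorithm 3.2 takes this step. It is also the exact minimizer of the model over the trust region.

PROPOSITION 4.7. *If* (W1) *or* (W2) *fails, there are $H\in C^1(\mathbb R)$ and a run of Algorithm* 3.2 *with* (4.4) *whose iterates are bounded and accumulate at a point with $h'\ne0$.*

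*Proof.* By Lemma 4.1, $\pi_1=0$. We take $L=1$. Choose $T>0$, and then $\varepsilon>0$, such that

$$2T>\Delta_{\min},\qquad \frac{T+3}{T}\le\min\{\gamma_2,1/\gamma_1\},\qquad \varepsilon\le\eta_1,\qquad 6\varepsilon(2T+6)\le1 .$$

*Step 1: The values.* The set $K_0=\{2-w_d\,;\ d\in\mathbb Z\}$ is countable and compact. We build an admissible sequence in phases $\nu=0,1,\dots$. Phase $\nu$ starts from a current value $c\in(2,2+2^{-\nu}\varepsilon)$, the first one from $v_0\in(2,2+\varepsilon)$. With $e=(c-2)/5$ and $N,W$ from Lemma 4.6, append

1. $W$ strictly decreasing values in $(c-e,c)$;
2. one value in $(c-1-e,c-1)$;
3. a recovery;
4. one value in $(2,2+2^{-\nu-1}\varepsilon)$ that is smaller than its predecessor.

Parts 1, 2, and 4 use one fixed vector $\lambda^\circ\in\Lambda$. Every value is chosen from an open interval, so we can keep all values distinct and outside $K_0$. By Lemma 4.6, the values of phase $\nu$ lie within $2^{1-\nu}\varepsilon$ of $K_0$. Therefore $\{v_i\}$ has countable closure, each $v_i$ is isolated in this closure, and $\limsup v_i\le2$.

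Let $I$ consist of the indices of the last value of part 1 in each phase. For $i\in I$ we have $a_i\ge1/2$ and $i+2\notin I$. Moreover, $v_i\to2$ along $I$.

For $i\notin I$ we have $a_i<\varepsilon$, and $a_i\to0$ along these indices. For recoveries this holds by construction. For parts 1 and 4 it follows from $v_{i+1}>2$, $R_i(\lambda^\circ)\le v_0$, and $\limsup R_i(\lambda^\circ)\le\limsup v_i\le2$.

*Step 2: The points.* Put $y_i=\sqrt{2v_i}$. The closure $K$ of $\{y_i\,;\ i\notin I\}$ is a compact null set in $(1,3)$. Choose continuous functions $\varphi_j:[1,3]\to[0,1]$, $j\ge1$, that equal 1 on $K$, vanish at distance at least $1/j$ from $K$, and have integral at most $2^{-j}$. Then $\omega=1+\sum_j\varphi_j$ is integrable, and $1/\omega$ is continuous and vanishes on $K$. Let $G:[T+2,T+3]\to[1,3]$ be the inverse of

$$y\mapsto T+2+\int_1^y\omega\Big/\int_1^3\omega .$$

It is continuously differentiable with $G'=(\int_1^3\omega)/\omega(G)$, so $G'=0$ on $G^{-1}(K)$. Define

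$$\xi_i=\begin{cases}T+(y_i-2)/\varepsilon\in(T,T+1),&i\in I,\\ G^{-1}(y_i)\in(T+2,T+3),&i\notin I,\end{cases}\qquad x_i=(-1)^i\xi_i,\qquad\Delta_i=\xi_i+\xi_{i+1}.$$

Then $\Delta_i>\Delta_{\min}$ and $\gamma_1\le\Delta_{i+1}/\Delta_i\le\gamma_2$. For $i\in I$ we have $\xi_{i+2}>\xi_i$ and thus $\Delta_{i+1}>\Delta_i$.

*Step 3: The slopes.* Let $p_i(\sigma)=\sigma y_i\Delta_i-\frac12\sigma^2\Delta_i^2$. For $i\in I$ put $\sigma_i=\varepsilon$. Then $\sigma_i\Delta_i<y_i$ and $p_i(\sigma_i)\le\frac12\le a_i$.

For $i\notin I$, the function $p_i$ maps $(0,y_i/\Delta_i)$ onto $(0,v_i)\supset(0,1)$, and $a_i<\eta_1$. Hence there is $\sigma_i\in(0,y_i/\Delta_i)$ with

$$\frac{a_i}{p_i(\sigma_i)}=\begin{cases}1&\text{if }\Delta_{i+1}>\Delta_i,\\ (\eta_1+\eta_2)/2&\text{otherwise.}\end{cases}$$

By (4.5) and Step 1, $\sigma_i\to0$ along $i\notin I$.

*Step 4: The function.* Choose pairwise disjoint intervals $(\xi_i-r_i,\xi_i+r_i)\subset(T+2,T+3)$, $i\notin I$. Let $\psi\in C_c^\infty(-1,1)$ satisfy $\psi(0)=0$ and $\psi'(0)=1$. Put

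$$H(x)=2+\varepsilon(x-T)\ \text{ on }[T,T+1],\qquad H(x)=G(x)+\sum_{i\notin I}\sigma_ir_i\,\psi\Big(\frac{x-\xi_i}{r_i}\Big)\ \text{ on }[T+2,T+3].$$

The series converges in $C^1$, because the supports are disjoint and $\sigma_i\to0$. Extend $H$ to an even $C^1$-function on $\mathbb R$. Then $H(x_i)=y_i$ and $H'(x_i)=(-1)^i\sigma_i$.

By (4.5), the trial point from $x_i$ with radius $\Delta_i$ is $(-1)^i(\xi_i-\Delta_i)=x_{i+1}$, and $\rho_i=a_i/p_i(\sigma_i)$. So every step is accepted, and Steps 2 and 3 show that $\Delta_{i+1}$ is a permitted radius. Along $I$ we have $|x_i|\to T$, while $|h'(\pm T)|=2\varepsilon$. □

PROPOSITION 4.8. *Suppose that* (i) *$\Delta_{\min}>0$ and* (W2) *fails, or that* (ii) (W1) *fails. Then there are $H\in C^\infty(\mathbb R)$ and a run of Algorithm* 3.2 *with* (4.4) *such that $x_k\to\infty$ and $\inf_k\chi(x_k)>0$.*

*Proof.* Fix $\gamma\in(1,\gamma_2)$ and $\gamma'\in(\gamma_0,\gamma_1)$.

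*Step 1: The values.* We again proceed in phases. Each starts from a current value $c\in(2,3)$, and $e=(c-2)/5$.

In case (i), $\pi_1=0$. Append $W$ strictly decreasing values in $(c-e,c)$, then $c-1$, and then a recovery with $L=1$. The step that leads to $c-1$ has gap at least $1/2$.

In case (ii), $\pi_L=0$ for every $L$. Choose $L$ with $\gamma^{-L}\le e$, and take $W$ from Lemma 4.6. Then choose $J\ge L+W$ such that $\gamma^{-J}$ is smaller than all earlier gaps. Append

$$c-\gamma^{-J},\quad c-\gamma^{-J+1},\quad\dots,\quad c-1 .$$

The last $L$ of these values are at least $c-1$, and the others are at least $c-e$. So we can append a recovery. The step to $c-\gamma^{-j}$ has gap at least $(1-1/\gamma)\gamma^{-j}$. Hence the index $i$ of the step to $c-1$ satisfies

$$\min_{\nu\le i}\gamma^{i-\nu}a_\nu\ge1-1/\gamma. \tag{4.6}$$

*Step 2: The run.* Let $\bar\Delta=\max\{\Delta_0,2\gamma_2\}$, $\sigma=\min\{1/3,1/\bar\Delta\}$, and $z_0=0$. At each accepted point prescribe $H(z_i)=\sqrt{2v_i}$ and $H'(z_i)=-\sigma$. For a radius $\Delta\le\bar\Delta$, the trial point is $z_i+\Delta$, and the predicted reduction is at most $\Delta$ by (4.5). We distinguish two cases.

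- If $\Delta>a_i$, prescribe $H(z_i+\Delta)=3$. The step is rejected. Choose the next radius in $(\gamma'\Delta,\gamma_1\Delta]$.
- If $\Delta\le a_i$, set $z_{i+1}=z_i+\Delta$. The ratio is at least 1. If $\gamma_2\Delta>\Delta_{\min}$, choose the next radius in $[\max\{\gamma\Delta,\Delta_{\min}\},\gamma_2\Delta]$. Otherwise it equals $\Delta_{\min}$.

Since $a_i<2$, all radii are at most $\bar\Delta$.

The prescriptions can conflict only if a newly accepted point was rejected earlier. Each radius after the first is chosen from a nondegenerate interval, unless it is forced to be $\Delta_{\min}$. A forced radius directly follows an accepted step whose radius was below $\Delta_{\min}$ and was thus freely chosen. We choose each free radius so that neither the trial point $x$ nor $x+\Delta_{\min}$ is among the finitely many points rejected before. Then no conflict arises.

The accepted radii $D_i=z_{i+1}-z_i$ satisfy

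$$D_0\ge\min\{\Delta_0,\gamma'a_0\},\qquad D_i\ge\min\big\{\max\{\Delta_{\min},\gamma D_{i-1}\},\ \gamma'a_i\big\}.$$

In case (i), $D_i\ge\min\{\Delta_{\min},\gamma'/2\}$ once in every phase. In case (ii), iterating the inequality and using (4.6) gives $D_i\ge\min\{\Delta_0,\gamma'(1-1/\gamma)\}$ once in every phase. Hence $z_i\to\infty$.

Each $z_i$ has finitely many trial points, all to its right. So the prescribed points have no finite accumulation point, and a locally finite sum of bump functions gives $H\in C^\infty(\mathbb R)$ with the prescribed data. Finally, $|h'(z_i)|\ge\sigma$ for all $i$. □

THEOREM 4.9. *Fix $\Lambda$ and the constants of section* 3. *Call a property* guaranteed *if it holds for every problem satisfying* (A1) *and* (A2'), *every criticality measure, and every run of Algorithm* 3.1.

(a) (P1) *is guaranteed if and only if* (W1) *and* (W2) *hold. The same is true of* (P3).

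(b) *If $\Delta_{\min}>0$, then* (P2) *is guaranteed if and only if* (W1) *and* (W2) *hold.*

(c) *If $\Delta_{\min}=0$, then* (P2) *is guaranteed if and only if* (W1) *holds.*

*The equivalences remain true if only Algorithm* 3.2 *with $H\in C^1(\mathbb R)$ and the choices* (4.4) *is considered.*

*Proof.* Sufficiency is Theorem 4.5. Necessity in (a) follows from Proposition 4.7. Its iterates lie in a compact interval, on which $\chi$ is bounded and uniformly continuous, so (P3) fails along with (P1). Necessity in (b) and (c) follows from Proposition 4.8. □

The two constructions use the freedom in Step 5. For the maximum rule, (P1) also fails for a smooth problem with the usual halving and doubling of the radius.

EXAMPLE 4.10. Let the reference value be the maximum of the last $m\ge2$ values. Take $\eta_1=10^{-4}$, $\eta_2=3/4$, and $\Delta_{\min}=1$, as in [17, §8]. In the three cases of Step 5, halve, keep, or double the radius. Use (4.4) and any $H\in C^\infty(\mathbb R)$ with

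$$H(x)=\tfrac32-x^2\ \text{ on }[0,\tfrac14],\qquad H(x)=\tfrac12(x+1)^2\ \text{ on }[\tfrac34,\infty).$$

Start at $x_0\in(1,1.1]$ with $\Delta_0=2$. Suppose the current point is $1+e\in(1,x_0]$ and the radius is 2.

The Newton step leads to $e/2$. The predicted reduction is $h(1+e)>2$, the reference value lies in $[h(1+e),2.44]$, and $h(e/2)\in(1.12,1.125)$. Hence the ratio lies in $(0.43,0.66)$, and the radius stays 2.

The next trial point, $2+e/2$, is rejected. The following one is $1+e/2$. Its gap is at least $h(1+e)-h(1+e/2)\ge2e$, and its predicted reduction is at most $3e/2$. It is accepted, and the radius returns to 2.

The cycle now repeats with $e/2$ in place of $e$. The iterates accumulate at $1$, where $h'=4$. □

## 5. Local Convergence.

In [17], the minimum radius ensures that the Newton step fits into the trust region. We show instead that near a BD-regular solution the model is accurate along the whole projected Newton step. The radius then cannot decrease, however small it is. As in [11, 17], the quality of $M_k$ is measured by

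$$\mu_k=\min_{V\in\partial_BH(x_k)}\|(M_k-V)s_k^{\rm N}\| .$$

We require that

$$\chi(x)=o(\|H(x)\|)\qquad\text{as }X\ni x\to\bar x. \tag{5.1}$$

This can always be arranged without knowing $\bar x$. If $\chi_0$ is a criticality measure, then so is $\chi=\min\{\chi_0,h\}$. It satisfies (5.1), and (3.2) for $\chi_0$ implies (3.2) for $\chi$.

THEOREM 5.1. *Let* (A1) *and* (A2') *hold, let $\bar x\in X$ be a BD-regular zero of $H$ with* (5.1), *and let $C_M>0$. Then there are $\delta,\varepsilon>0$ such that the following holds for every $\Lambda$ and every $\Delta_{\min}\ge0$.*

*Suppose that a run of Algorithm* 3.2 *has an index $k'$ with $\|x_{k'}-\bar x\|\le\varepsilon$, and that $\|M_k\|\le C_M$ and $\mu_k\le\delta\|s_k^{\rm N}\|$ for all $k\ge k'$. Then:*

(a) *For all $k\ge k'$ we have $s_k=s_k^{\rm R}$, $\rho_k\ge\eta_2$, and $\Delta_{k+1}>\Delta_k$.*

(b) *$x_k\to\bar x$, and $s_k=s_k^{\rm PN}$ for all large $k$.*

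(c) *If $\mu_k=o(\|s_k^{\rm N}\|)$, the convergence is q-superlinear.*

(d) *If $H$ is $p$-order semismooth at $\bar x$ and $\mu_k=O(\|s_k^{\rm N}\|^{1+p})$, the convergence has q-order $1+p$.*

*Proof.* Consider $k\ge k'$ such that $d=x_k-\bar x$ satisfies $\|d\|\le\varepsilon$, and put $f=\|H(x_k)\|>0$. We write $o(1)$ for any quantity bounded in norm by a function of $(\delta,\varepsilon)$ that tends to zero as $(\delta,\varepsilon)\to0$. This function does not depend on the run, on $k$, or on the step parameters below. With a local Lipschitz constant $C_H$ of $H$, Proposition 2.1 gives $\zeta\|d\|\le f\le C_H\|d\|$.

*The Newton step.* These estimates follow [17, Thms. 3.2, 5.1]. Let $V$ attain $\mu_k$. If $\delta\le1/(2C)$, then $\|s_k^{\rm N}\|\le C(f+\mu_k)$ implies $\|s_k^{\rm N}\|\le2Cf$. From

$$V(d+s_k^{\rm N})=\big(Vd-H(x_k)\big)+(V-M_k)s_k^{\rm N}$$

we obtain

$$\|d+s_k^{\rm N}\|\le C\big(\|Vd-H(x_k)\|+\mu_k\big)=o(1)f. \tag{5.2}$$

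Write $s=s_k^{\rm PN}$ and $e=d+s$. Since $x_k,\bar x\in X$, the projection satisfies

$$\|s\|\le\|s_k^{\rm N}\|,\qquad\|e\|\le\|d+s_k^{\rm N}\|,\qquad\|s-s_k^{\rm N}\|\le\|d+s_k^{\rm N}\|. \tag{5.3}$$

*The predicted reduction.* By (5.2) and (5.3), both $Vs$ and $M_ks$ equal $-H(x_k)+o(1)f$. With (2.1), we get for $0<t\le1$

$$\mathrm{pred}_k(ts)=\big(t-\tfrac12t^2+o(1)\,t\big)f^2. \tag{5.4}$$

*The actual reduction.* For $0\le\theta\le1$, the point $y_\theta=x_k+\theta s$ satisfies

$$y_\theta-\bar x=(1-\theta)d+\theta e=e-(1-\theta)s. \tag{5.5}$$

The first expression, Lipschitz continuity, Proposition 2.1, and the positive homogeneity of $H'(\bar x,\cdot)$ yield

$$H(y_\theta)=(1-\theta)H(x_k)+o(1)f. \tag{5.6}$$

We claim that, for $0<t\le1$,

$$\mathrm{ared}_k(ts)=\big(t-\tfrac12t^2+o(1)\,t\big)f^2. \tag{5.7}$$

For $t\ge1/2$ this follows from (5.6). For $\theta\le1/2$, take $V_\theta\in\partial_BH(y_\theta)$. The second expression in (5.5), Proposition 2.1, and (5.6) give

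$$V_\theta s=\frac{V_\theta e-V_\theta(y_\theta-\bar x)}{1-\theta}=-\frac{H(y_\theta)}{1-\theta}+o(1)f=-H(x_k)+o(1)f .$$

By (2.1) and (5.6), $\nabla h(y_\theta)^Ts=(-(1-\theta)+o(1))f^2$. Integration over $[0,t]$ proves (5.7) for $t\le1/2$.

*Acceptance.* We have $t-t^2/2\ge t/2$ and $t_k\ge\min\{1,\Delta_k/(2Cf)\}$. Fix $\delta$ and $\varepsilon$ so small that (5.2)–(5.4) and (5.7) imply $\|e\|\le\|d\|/2$ as well as

$$\mathrm{ared}_k(s_k^{\rm R})\ge\eta_2\,\mathrm{pred}_k(s_k^{\rm R}),\qquad \mathrm{pred}_k(s_k^{\rm R})\ge\frac{t_kf^2}4\ge\min\Big\{\frac{f^2}4,\frac{f\Delta_k}{8C}\Big\}.$$

By (5.1) we may also assume $\beta_2\chi(x_k)^2\le f^2/4$ and $\beta_2\chi(x_k)\le f/(8C)$. Then $s_k^{\rm R}$ satisfies (3.2), so it is the trial step, and $\rho_k\ge\eta_2$. By (5.5),

$$\|x_{k+1}-\bar x\|\le(1-t_k/2)\|x_k-\bar x\| .$$

Induction on $k$ proves (a).

By (a), $t_k\ge\min\{1,\Delta_{k'}/(2CC_H\varepsilon)\}>0$ for $k\ge k'$. Hence $x_k\to\bar x$. Then $s_k^{\rm PN}\to0$ while $\Delta_k\ge\Delta_{k'}$, so eventually $t_k=1$. This proves (b).

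For these $k$, (5.2) and (5.3) bound $\|x_{k+1}-\bar x\|$ by $C(\|Vd-H(x_k)\|+\mu_k)$. Since $\|s_k^{\rm N}\|\le2CC_H\|d\|$, Proposition 2.1 gives (c) and (d). □

REMARK 5.2. Condition (5.1) was used only to verify (3.2). If $\Delta_{\min}>0$ and $k'-1\in\mathcal S$, as in [17, Thm. 5.1], then $t_k=1$ for small $\varepsilon$. The step is then the one of [17], and (5.4) reads $\mathrm{pred}_k(s_k^{\rm R})=(1+o(1))h(x_k)$. In this situation our (5.1) can be replaced by the implication [17, (5.1)]. □

## 6. Application to Mixed Complementarity Problems.

The mixed complementarity problem asks for $x\in X$ with $F(x)^T(y-x)\ge0$ for all $y\in X$. Let $F$ be Lipschitz continuously differentiable, and let $H_i(x)=\psi_i(x_i,F_i(x))$ with the MCP-functions $\psi_i$ of [17, §7.2]. Then $H$ is 1-order semismooth and $h$ is continuously differentiable. Moreover, every solution that is strongly regular in the sense of Robinson [13] is a BD-regular zero of $H$ [17, Lems. 4.2, 7.1, 7.7, Thm. 7.4]. For other NCP-functions, see [15].

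COROLLARY 6.1. *Consider a run of Algorithm* 3.2 *for this $H$, with $\chi=\min\{\chi_0,h\}$, any $\Delta_{\min}\ge0$, and weights satisfying* (W1) *and* (W2). *Every accumulation point is a KKT-point of* (1.2). *If an accumulation point $\bar x$ is a strongly regular solution, $(M_k)$ is bounded, and $M_k\in\partial_BH(x_k)$ for all large $k$, then $x_k\to\bar x$ q-quadratically.*

*Proof.* Apply Theorem 4.5, and Theorem 5.1 with $\mu_k=0$ and $p=1$. □

## 7. Conclusions.

For weights drawn freely from a fixed set, (W1) and (W2) describe exactly when the full global theory of [17] holds. They admit infinite memory with polynomial decay, and they exclude the maximum rule. A minimum radius is not needed for the global results. With the radial step and condition (5.1), it is not needed for fast convergence to BD-regular solutions either.

The necessity statements concern the worst case over the problem class of [17]. The example with bounded iterates in Proposition 4.7 is only $C^1$, and the $C^\infty$ example in Proposition 4.8 has unbounded iterates. We have not determined the exact conditions for smooth problems on compact boxes, or for weights that follow a schedule prescribed in advance.
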